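# Rigidity and Parallel Complexity of Translation-Invariant Nonexpansive Methods for Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for $N$ nonexpansive mappings often merge them into a single one, such as a $W$-mapping. We study all deterministic, translation-invariant rules that do this in $d$ rounds of parallel evaluations. The rule may be adaptive and nonlinear. We require only that, whenever common fixed points exist, the merged mapping is nonexpansive and fixes them. In a real Hilbert space of dimension at least two, we prove that its step always lies in $h_1K_1+\dots+h_NK_N$, where $K_i$ is the convex hull of $0$ and the observed displacements of the $i$th mapping, and the numbers $h_i\ge0$ depend only on the rule. In infinite dimension $\sum h_i\le d$, and two bounds follow. The best constant with which the decrease of squared distance controls the largest squared residual is asymptotic to $N/d$ as $N/d\to\infty$. For $N\ge2$, making all residuals at most $\varepsilon$ from distance $R>\varepsilon$ takes at least $NR^2/(4\varepsilon^2)$ rounds in the worst case, and $\lceil NR^2/\varepsilon^2\rceil$ rounds suffice.

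## 1. Introduction

Throughout, $H$ is a real Hilbert space, and a *family* is an $N$-tuple $T_1,\dots,T_N$ of nonexpansive mappings of $H$ into itself. The common fixed point problem asks for a point of $\bigcap_i\operatorname{Fix}T_i$. We call $T_ix-x$ a *displacement* and its norm a *residual*.

A standard way to reduce this problem to one mapping is the recursion

$$U_0=I,\qquad U_i=\lambda_iT_iU_{i-1}+(1-\lambda_i)I,\qquad W=U_N, \tag{1.1}$$

with $\lambda_i\in(0,1]$; see Takahashi and Shimoji [1]. Colao et al. [2] coupled these $W$-mappings with an equilibrium problem, and Qin et al. [3] coupled them with a variational inequality. Li and Li [4] treated the three problems together by the process

$$\begin{aligned}
y_n&=b_nu_n+(1-b_n)W_nP_C(I-s_nA)u_n,\\
x_{n+1}&=\alpha_n\gamma f(W_nx_n)+\beta x_n+((1-\beta)I-\alpha_nB)W_nP_C(I-t_nA)y_n,
\end{aligned} \tag{1.2}$$

where $u_n$ is the image of $x_n$ under the resolvent of a bifunction. Their convergence argument rests on $W_n$ being nonexpansive and having the right fixed points. It gives no rate.

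The quantitative form of the second property, for a merged mapping $M$, is

$$\max_i\|x-T_ix\|^2\le L\left(\|x-p\|^2-\|Mx-p\|^2\right),\qquad p\in\bigcap_i\operatorname{Fix}T_i. \tag{1.3}$$

The least $L$ that works for all families and all $x$ will be called the *loss* of the construction. The estimates for convex combinations and products collected by Cegielski et al. [5, Facts 2.7 and 2.8], applied to the mappings $(I+T_i)/2$, give a loss $O(N)$. Recently Sulaver [6, Theorem 3.1] obtained such an estimate for $W$-mappings. Its weights sum to at most one, so the resulting constant is at least of order $N$.

Adaptive choices can do much better. Evaluate all $T_ix$ at once and move to $(x+T_ix)/2$ for an index with the largest residual. This greedy step has loss $4$. After $d$ such steps, the best point examined has all squared residuals at most $4\|x-p\|^2/d$. However, the greedy mapping is not nonexpansive. Can some other adaptive construction replace $W_n$ in (1.2), keep nonexpansiveness, and profit in the same way from parallel evaluations?

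We show that no deterministic, translation-invariant construction can. Theorem 3.1 says that in dimension at least two, nonexpansiveness forces the construction to attach a constant weight to each $T_i$. In infinite dimension we deduce that the least loss attainable in $d$ rounds lies between

$$\max\{4,N/d\}\qquad\text{and}\qquad\left(2+\sqrt{4+N/d}\right)^2. \tag{1.4}$$

We also determine, within a factor of four and rounding, how many rounds such a method needs to reach a given accuracy when $N\ge2$. The answer exceeds the greedy guarantee by a factor of order $N$. The lower bounds allow any finite number of evaluations per round. Both upper bounds use $N$ evaluations per round and come from (1.1), applied to $d$ copies of the average of the $T_i$.

The closest impossibility results that we know are of two kinds. Those of Ryu [7] for splitting methods assume fixed scalar coefficients, whereas here the constancy of the weights is a conclusion. The oracle lower bound of Park and Ryu [8] covers arbitrary deterministic methods, but concerns a single mapping. Step 4 below borrows their shift operator and the classical resisting-oracle argument. Step 2 is similar in spirit to Harsanyi's aggregation theorem [9]. The test mappings in Section 4 are analogues of the Huber functions used by Drori and Teboulle [10].

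## 2. Preliminaries

**Definition 2.1.** A *$d$-round rule* acts on a family and an input $x\in H$ as follows. In each of $d$ rounds it selects finitely many pairs $(i,w)\in\{1,\dots,N\}\times H$ and receives the answers

$$v=T_i(x+w)-(x+w).$$

It then selects a vector $m$ and returns $Mx=x+m$. All selections are arbitrary functions of the answers received in earlier rounds, and do not otherwise depend on $x$.

The rule is *admissible* if, for every family with a common fixed point, $M$ is nonexpansive and fixes every common fixed point.

The requirement that selections do not otherwise depend on $x$ is what we mean by translation invariance: the rule makes no use of the position of the origin. No linearity, continuity or measurability is assumed. Every fixed expression built from $I,T_1,\dots,T_N$ by compositions and convex combinations is an admissible rule. In particular, (1.1) is an admissible $N$-round rule.

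The *record* of a run is its set of triples $(i,w,v)$, and $V_i$ denotes the set of answers with index $i$. A set of vectors is *pointed* if there is $u\in H$ with $\langle v,u\rangle>0$ for each of its nonzero members $v$. Every finite linearly independent set is pointed.

We use two standard facts. For weights $\omega_j\ge0$ with sum one and $\bar z=\sum_j\omega_jz_j$,

$$\|\bar z-p\|^2=\sum_j\omega_j\|z_j-p\|^2-\sum_j\omega_j\|z_j-\bar z\|^2. \tag{2.1}$$

If $T$ is nonexpansive and $G=I-T$, then

$$\|Gx-Gy\|^2\le2\langle Gx-Gy,x-y\rangle. \tag{2.2}$$

**Lemma 2.2** (Kirszbraun–Valentine, see [11]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma is a classical fact of affine geometry.

**Lemma 2.3.** *Let $\dim H\ge2$, let $U\subset H$ be open, and let $\psi:U\to H$. Suppose that $\psi(a)-\psi(b)$ is a nonnegative multiple of $a-b$ for all distinct $a,b\in U$. Then the multiple does not depend on $a$ and $b$.*

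*Proof.* Denote the multiple by $r(a,b)$. If $a,b,z$ are not collinear, then

$$r(a,b)(a-b)=r(a,z)(a-z)+r(z,b)(z-b),$$

and linear independence shows that the three multiples agree. Given two pairs $\{a,b\}$ and $\{a',b'\}$, choose $z\in U$ off every line through two of these points. Then $r(a,b)=r(a,z)=r(a',z)=r(a',b')$. ∎

We also need the known potential estimate for Halpern's iteration, whose short proof we include.

**Lemma 2.4** (see [12, 13]). *Let $S$ be nonexpansive, $z_0=x$ and $z_k=(x+kSz_{k-1})/(k+1)$. Then $g_k=z_k-Sz_k$ satisfies $\langle g_k,z_k-x\rangle\le-\frac k2\|g_k\|^2$.*

*Proof.* With $a_k=z_k-x$ we have

$$k(a_k-a_{k-1})=-a_k-kg_{k-1},\qquad (k+1)(a_k-a_{k-1})=-a_{k-1}-kg_{k-1}.$$

Multiply (2.2) for the points $z_k,z_{k-1}$ by $k(k+1)/2$. Use the first identity in the inner product with $g_k$, and the second in the inner product with $g_{k-1}$. The result is $E_k\le E_{k-1}$, where

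$$E_k=\tfrac12k(k+1)\|g_k\|^2+(k+1)\langle g_k,a_k\rangle.$$

Since $E_0=0$, the lemma follows. ∎

## 3. Rigidity Theorem

**Theorem 3.1.** *Let $\dim H\ge2$ and let an admissible $d$-round rule be given. There are numbers $h_1,\dots,h_N\ge0$, depending only on the rule, with the following properties.*

(i) *For every family with a common fixed point and every input $x$,*

$$Mx-x\in\sum_{i=1}^Nh_i\operatorname{conv}(V_i\cup\{0\}). \tag{3.1}$$

(ii) *If in such a run $V_1\cup\dots\cup V_N$ is pointed, then $V_i\ne\emptyset$ whenever $h_i>0$, and*

$$Mx-x\in\sum_{i:\,h_i>0}h_i\operatorname{conv}V_i. \tag{3.2}$$

(iii) *If $H$ is infinite-dimensional, then $h_1+\dots+h_N\le d$.*

*Proof.* The idea is that runs on two different families can be realized, at two distant inputs, by a single family. Nonexpansiveness then compares their outputs. There are four steps.

*Step 1. Comparison of two runs.*

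Consider the runs from the input $0$ on two families $(T_i)$ and $(T_i')$, which need not have fixed points. Let $m$ and $m'$ be the outputs. Let $\mathcal R$ be a finite set of triples $(i,w,T_iw-w)$ containing the first record, and let $\mathcal R'$ be the second record. Suppose that $e\in H$ satisfies

$$v=v'\quad\text{or}\quad\langle v-v',e\rangle>0\qquad\text{whenever }(i,w,v)\in\mathcal R,\ (i,w',v')\in\mathcal R'. \tag{3.3}$$

Suppose also that one of the following holds:

(A) for some $p$, the set $\mathcal R$ contains $(i,p,0)$ for every $i$;

(B) the displacements occurring in $\mathcal R\cup\mathcal R'$ form a pointed set.

We claim that

$$\langle m-m',e\rangle\ge0. \tag{3.4}$$

For $t>0$ prescribe

$$\widetilde T_iw=w+v\quad\text{for }(i,w,v)\in\mathcal R,\qquad \widetilde T_i(te+w')=te+w'+v'\quad\text{for }(i,w',v')\in\mathcal R'.$$

Two prescriptions for $\widetilde T_i$ coming from the same set satisfy the nonexpansive inequality. For a mixed pair put $z=te+w'-w$. Then

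$$\|z+v'-v\|^2-\|z\|^2=-2t\langle v-v',e\rangle+2\langle w'-w,v'-v\rangle+\|v'-v\|^2.$$

By (3.3), this is either zero or negative for all large $t$. There are finitely many pairs, so we can fix one $t$ that works for all of them.

In case (A), the prescriptions already include a common fixed point. In case (B), take $u$ as in the definition of a pointed set. For a prescribed point $y$ with displacement $v$,

$$\|y+v-su\|^2-\|y-su\|^2=-2s\langle v,u\rangle+2\langle y,v\rangle+\|v\|^2\le0$$

for all large $s$. Hence we may also prescribe $\widetilde T_i(su)=su$ for every $i$, with one large $s$.

In both cases Lemma 2.2 extends the prescriptions to a family with a common fixed point. On this family, the runs from $0$ and from $te$ receive, round by round, the same answers as the two original runs. They therefore return $m$ and $te+m'$. Admissibility gives $\|te+m'-m\|\le\|te\|$, which implies (3.4).

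*Step 2. The rule is linear on translations.*

For $c=(c_1,\dots,c_N)\in H^N$, let $\Phi(c)$ be the output from the input $0$ on the family $T_iy=y+c_i$. Admissibility gives $\Phi(0)=0$. Fix $u\neq0$ and put $U=\{a:\langle a,u\rangle>0\}$.

Let $c,c'\in U^N$ differ only in the $i$th component. By Step 1, case (B), we have $\langle\Phi(c)-\Phi(c'),e\rangle\ge0$ for every $e$ with $\langle c_i-c_i',e\rangle>0$. Thus $\Phi(c)-\Phi(c')$ is a nonnegative multiple of $c_i-c_i'$. By Lemma 2.3,

$$\Phi(c)-\Phi(c')=h_i(c)(c_i-c_i'), \tag{3.5}$$

where $h_i(c)\ge0$ does not depend on the component $c_i$.

It does not depend on any other component $c_j$ either. Let $b\ne0$ with $c_j+b\in U$, and choose $a$ linearly independent of $b$ with $c_i+a\in U$. Obtain $c^a$ from $c$ by adding $a$ to $c_i$, and $c^b$ by adding $b$ to $c_j$. Making both changes in the two possible orders gives

$$h_i(c)a+h_j(c^a)b=h_j(c)b+h_i(c^b)a,$$

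so $h_i(c^b)=h_i(c)$. Each $h_i$ is therefore constant on $U^N$, and $\Phi(c)=b_0+\sum_ih_ic_i$ there, for some vector $b_0$.

Now compare $c=(a,\dots,a)$, where $a\in U$, with $c'=0$. Step 1, case (B), shows that $\Phi(c)$ is a multiple of $a$. So $b_0$ is a multiple of every $a\in U$, and $b_0=0$.

Finally, if two half-spaces $U$ and $U'$ are not opposite, their formulas agree on the nonempty open set $(U\cap U')^N$ and have the same coefficients. Opposite half-spaces are linked through a third one. Hence there are constants $h_i\ge0$ such that

$$\Phi(c)=\sum_{i=1}^Nh_ic_i\qquad\text{whenever }\langle c_i,u\rangle>0\text{ for some }u\text{ and all }i. \tag{3.6}$$

*Step 3. Proof of* (i) *and* (ii).

By translating the family we may take $x=0$. Let $m$ be the output and $p$ a common fixed point. Fix a unit vector $e$ and a number $\varepsilon>0$.

For (i), put $\mu_i=\min\{\langle v,e\rangle:v\in V_i\cup\{0\}\}$. Take $u$ linearly independent of $e$, and choose $c_i$ with

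$$\langle c_i,e\rangle=\mu_i-\varepsilon,\qquad\langle c_i,u\rangle=1. \tag{3.7}$$

Let $\mathcal R$ consist of the record of the run and the triples $(i,p,0)$. Let $\mathcal R'$ be the record for the translations $c$. Then (3.3) and (A) hold. From (3.4) and (3.6), letting $\varepsilon\to0$, we obtain

$$\langle m,e\rangle\ge\sum_{i=1}^Nh_i\mu_i. \tag{3.8}$$

The right side is the minimum of $\langle\cdot,e\rangle$ over the compact convex set in (3.1). Since $e$ is arbitrary, the separation theorem proves (i).

For (ii), choose $u$ with $\langle v,u\rangle>0$ for all nonzero answers $v$. These are finitely many strict inequalities, so we may take $u$ linearly independent of $e$. Put $\mu_i=\min_{v\in V_i}\langle v,e\rangle$ if $V_i\ne\emptyset$, and let $\mu_i$ be any real number otherwise. Choose $c$ by (3.7), and let $\mathcal R$ be the record alone. Now (3.3) and (B) hold, so (3.8) follows again. If $V_i$ is empty, letting $\mu_i\to\infty$ shows that $h_i=0$. Separation then gives (3.2).

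*Step 4. Proof of* (iii).

Run the rule from the input $0$, and choose orthonormal vectors $e_1,\dots,e_d$ along the way. Once the pairs of round $k$ have been selected, take $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all vectors $w$ selected in rounds $1,\dots,k$. Answer each pair $(i,w)$ of round $k$ by

$$v=e_1+\sum_{j<k}\langle w,e_j\rangle(e_{j+1}-e_j). \tag{3.9}$$

After the last round, define $T_1=\dots=T_N=T$ by

$$Ty=y+e_1+\sum_{j<d}\langle y,e_j\rangle(e_{j+1}-e_j)-\langle y,e_d\rangle(e_1+e_d).$$

The linear part of $T$ sends $e_j$ to $e_{j+1}$ for $j<d$, sends $e_d$ to $-e_1$, and fixes the orthogonal complement of these vectors. So $T$ is an affine isometry. It fixes $u/2$, where $u=e_1+\dots+e_d$.

A vector $w$ selected in round $k$ is orthogonal to $e_k,\dots,e_d$. Hence (3.9) equals $Tw-w$, and we have described the true run on this family. Every answer satisfies $\langle v,u\rangle=1$, so (ii) gives $\langle m,u\rangle=\sum_ih_i$. Admissibility gives $\|m-u/2\|\le\|u/2\|$, and therefore

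$$\sum_{i=1}^Nh_i=\langle m-u/2,u\rangle+\frac d2\le d.$$

This proves the theorem. ∎

The bound in (iii) is exact. If $h_i\ge0$ and $\sum_ih_i\le d$, then $\big(I+d^{-1}\sum_ih_i(T_i-I)\big)^d$ is an admissible $d$-round rule with these weights.

Specializing to a single evaluation of each mapping gives the following corollary.

**Corollary 3.2.** *Let $\dim H\ge2$. Suppose that an admissible rule evaluates each $T_i$ exactly once, at a point $y_i$. Then there are constants $h_i\ge0$ such that*

$$Mx=x+\sum_{i=1}^Nh_i(T_iy_i-y_i) \tag{3.10}$$

*in every run, on a family with a common fixed point, whose displacements are linearly independent.*

*In particular, let each weight $\lambda_i\in(0,1]$ in (1.1) be chosen as a function of the displacements seen so far. If the resulting rule is admissible, then each $\lambda_i$ takes the same value in all such runs.*

*Proof.* Formula (3.10) is (3.2). For (1.1), put $\pi_i=\lambda_i\cdots\lambda_N$ and $\pi_{N+1}=1$. Induction gives $Wx-x=\sum_i\pi_i(T_iy_i-y_i)$ with $y_i=U_{i-1}x$. By linear independence $\pi_i=h_i$, which determines $\lambda_i=\pi_i/\pi_{i+1}$. ∎

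## 4. Complexity Theorems

For a unit vector $n$ and $a>0$, define

$$Q_{n,a}y=y-\min\{2\max\{\langle y,n\rangle,0\},\,a\}\,n. \tag{4.1}$$

This mapping leaves the component orthogonal to $n$ unchanged. Along $n$ it acts by a continuous piecewise linear function with slopes $\pm1$. Hence it is nonexpansive. It fixes $0$, and all its displacements lie in the segment $[-an,0]$.

We also write $S=\frac1N\sum_iT_i$. The $W$-mapping generated by $d$ copies of $S$ is an admissible $d$-round rule.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, and let $L(N,d)$ be the infimum of the losses of admissible $d$-round rules. Then*

$$\max\{4,N/d\}\le L(N,d)\le\left(2+\sqrt{4+N/d}\right)^2. \tag{4.2}$$

*In particular, $L(N,d)\sim N/d$ as $N/d\to\infty$. The upper bound holds for a $W$-mapping generated by $d$ copies of $S$ with equal weights.*

*Proof.* We treat the two inequalities in turn.

*Step 1. The lower bound.*

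By Theorem 3.1(iii), some index $i$ has $h_i\le d/N$. For a unit vector $e$, take $T_i=Q_{e,1}$ and $T_j=I$ for $j\ne i$. Let $x=e/2$ and $p=0$, so that $\|x-T_ix\|=1$. By (3.1), $Mx=x-\tau e$ with $0\le\tau\le h_i$. Therefore

$$\|x\|^2-\|Mx\|^2=\tau(1-\tau)\le\min\{1/4,d/N\}.$$

*Step 2. The upper bound.*

Let $0<\theta<1$ and $\lambda=1-\theta/d$. Put $z_0=x$, $z_k=\lambda Sz_{k-1}+(1-\lambda)x$ and $Mx=z_d$. Fix an index $i$ and a common fixed point $p$, and write

$$a_k=\|Sz_{k-1}-x\|,\qquad b_k=\|T_iz_{k-1}-Sz_{k-1}\|,\qquad D_k=\|x-p\|^2-\|z_k-p\|^2,$$

with $a_0=0$. By (2.1), $\|Sz_{k-1}-p\|^2\le\|z_{k-1}-p\|^2-b_k^2/N$. A second use of (2.1) gives

$$D_k\ge\lambda D_{k-1}+\lambda\left(\frac{b_k^2}N+\frac{\theta a_k^2}d\right).$$

Since $D_0=0$ and $\lambda^d\ge1-\theta$,

$$D_d\ge(1-\theta)\sum_{k=1}^d\left(\frac{b_k^2}N+\frac{\theta a_k^2}d\right). \tag{4.3}$$

Also $\|T_iz_{k-1}-T_ix\|\le\|z_{k-1}-x\|\le a_{k-1}$, so $\|x-T_ix\|\le a_k+b_k+a_{k-1}$ for every $k$. Averaging over $k$, and using the Cauchy–Schwarz inequality and (4.3), we get

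$$\|x-T_ix\|^2\le\left(\frac1d\sum_{k=1}^d(b_k+2a_k)\right)^2\le\frac{N/d+4/\theta}{1-\theta}\,D_d=\left(\frac{4+N/d}{1-\theta}+\frac4\theta\right)D_d.$$

The choice $\theta=2/(2+\sqrt{4+N/d})$ yields (4.2). ∎

For comparison, the $W$-mapping (1.1) of $T_1,\dots,T_N$ takes $N$ rounds and has loss at least $N+1$, whatever its constant weights. To see this, put $\pi_0=0$ and $\delta_i=\pi_{i+1}-\pi_i$ for $0\le i\le N$, with $\pi_i$ as in Corollary 3.2. These numbers are nonnegative and sum to one, so some $\delta_i\le1/(N+1)$. Take $T_j=-I$ for $j\in\{i,i+1\}\cap\{1,\dots,N\}$ and $T_j=I$ otherwise. Then $W=\pm(1-2\delta_i)I$, so the decrease in (1.3) is at most $4\delta_i\|x\|^2$, while the largest squared residual is $4\|x\|^2$. With the same number of rounds, and $N$ evaluations in each, Theorem 4.1 gives a loss below $18$.

The next theorem regards a whole algorithm as one rule and bounds the residuals at its output.

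**Theorem 4.2.** *Let $H$ be infinite-dimensional, $N\ge2$ and $R>0$.*

(i) *For every admissible $d$-round rule there are a family, a common fixed point $p$ and an input $x$ with $\|x-p\|=R$ such that*

$$\max_i\|Mx-T_iMx\|^2\ge R^2\min\left\{1,\frac N{4d}\right\}. \tag{4.4}$$

(ii) *Let $M$ be the $W$-mapping generated by $d$ copies of $S$ with weights $\lambda_k=k/(k+1)$. Whenever $x$ is within distance $R$ of a common fixed point,*

$$\sum_{i=1}^N\|Mx-T_iMx\|^2\le\frac{NR^2}d. \tag{4.5}$$

*Consequently, for $0<\varepsilon<R$, the least number of rounds in which an admissible rule can guarantee residuals at most $\varepsilon$ lies between $NR^2/(4\varepsilon^2)$ and $\lceil NR^2/\varepsilon^2\rceil$.*

*Proof.* (i) By Theorem 3.1(iii), two distinct indices satisfy $h_i+h_j\le2d/N$. Let $\sigma=\min\{1,N/(4d)\}^{1/2}$. Choose orthonormal vectors $e,e'$ and put $n_\pm=\sigma e\pm\sqrt{1-\sigma^2}\,e'$. Take

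$$T_i=Q_{n_+,\sigma R},\qquad T_j=Q_{n_-,\sigma R},\qquad x=Re,\qquad p=0,$$

and let the other mappings be the identity. Every displacement $v$ of $T_i$ or $T_j$ has $\langle v,e\rangle\ge-\sigma^2R$. By (3.1),

$$\langle Mx,e\rangle\ge R-\frac{2d}N\sigma^2R\ge\frac R2.$$

Since $n_++n_-=2\sigma e$, one of the numbers $\langle Mx,n_\pm\rangle$ is at least $\sigma R/2$. By (4.1), the corresponding residual at $Mx$ equals $\sigma R$.

(ii) Here $Mx$ is the point $z=z_d$ of Lemma 2.4. With $g=z-Sz$ and $p$ a common fixed point within distance $R$ of $x$,

$$\langle g,z-p\rangle\le R\|g\|-\frac d2\|g\|^2\le\frac{R^2}{2d}.$$

By (2.2), $\sum_i\|z-T_iz\|^2\le2N\langle g,z-p\rangle$, and (4.5) follows. ∎

We now return to (1.2). If the step-size interval in [4] is nondegenerate, then $A$ is strongly monotone and the variational inequality alone determines the solution; see Saeidi [14]. To isolate the fixed point part, take $C=H$, the zero bifunction, $s_n=t_n=0$, $B=I$, $\gamma=1$ and $f\equiv x_1$.

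**Corollary 4.3.** *Let $H$ be infinite-dimensional and $N\ge2$. With the choices just made, replace each $W_n$ in (1.2) by any admissible $d$-round rule $M_n$. Prescribe any $b_n\in[0,1]$, $\beta\in[0,1)$ and $\alpha_n\in[0,1-\beta]$. Then for every $n$ there are a family fixing $0$ and a unit vector $x_1$ such that*

$$\max_i\|x_{n+1}-T_ix_{n+1}\|^2\ge\min\left\{1,\frac N{8nd}\right\}. \tag{4.6}$$

*Proof.* The process becomes

$$y_n=b_nx_n+(1-b_n)M_nx_n,\qquad x_{n+1}=\alpha_nx_1+\beta x_n+(1-\beta-\alpha_n)M_ny_n.$$

Compositions and convex combinations preserve admissibility, so $x_1\mapsto x_{n+1}$ is an admissible rule with $2nd$ rounds. Apply Theorem 4.2(i), whose example has $p=0$. ∎

We end with four remarks on the hypotheses.

**Remark 4.4.** Admissible rules need not be affine, because the evaluation points can depend nonlinearly on the answers. Let $\varphi:H\to H$ be any nonexpansive mapping with $\varphi(0)=0$, and put

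$$v_1=T_1x-x,\qquad y=x+\tfrac12\varphi(v_1),\qquad v_2=T_2y-y,\qquad Mx=x+\tfrac14(v_1+v_2).$$

Write $\Delta$ for the difference between two runs on the same family, and let $a=\|\Delta v_1\|$ and $b=\|\Delta v_2\|$. By (2.2),

$$2\langle\Delta v_1+\Delta v_2,\Delta x\rangle\le-a^2-b^2+ab\le-\tfrac14(a+b)^2.$$

Hence $M$ is nonexpansive, and it clearly fixes the common fixed points.

**Remark 4.5.** The theorems fail on the real line. There, the midpoint of the largest and smallest of $x,T_1x,\dots,T_Nx$ defines an admissible one-round rule. By (2.1), its loss is at most $4$ for every $N$.

**Remark 4.6.** The loss $N/d$ depends on the Lipschitz constant being exactly one. For $0<\eta\le1$ and $N\ge2$, one round suffices for Lipschitz constant $1+\eta$ and loss at most $64q/\eta$, where $q=1+\log_2N$. Put $v_i=T_ix-x$, $a_i=\|v_i\|$ and

$$\Psi(v)=\frac{\sum_ia_i^qv_i}{\sum_ia_i^q},\qquad\Psi(0)=0,\qquad Mx=x+\theta\Psi(v),\qquad\theta=\frac\eta{8q}.$$

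The mapping $\Psi$ is continuous. Away from $0$, its derivative with respect to the norm $\max_i\|v_i\|$ has norm at most

$$q+1+q\,\frac{\sum_ia_i^{q+1}\sum_ia_i^{q-1}}{(\sum_ia_i^q)^2}\le q+1+qN^{1/q}\le4q.$$

Each $v_i$ is $2$-Lipschitz in $x$, so $M$ is $(1+\eta)$-Lipschitz. By (2.1) and the power mean inequality, the decrease in (1.3) is at least

$$\theta(1-\theta)\frac{\sum_ia_i^{q+2}}{\sum_ia_i^q}\ge\frac\theta2N^{-2/q}\max_ia_i^2\ge\frac\theta8\max_ia_i^2.$$

**Remark 4.7.** Theorem 3.1 needs translation invariance. Without it, one could average the $T_i$ with weights chosen from the values $T_i(0)$, and these weights would depend on the family. We do not know whether the lower bounds of Theorems 4.1 and 4.2 also need it.

## References

[1] W. Takahashi and K. Shimoji, "Convergence theorems for nonexpansive mappings and feasibility problems," *Mathematical and Computer Modelling*, vol. 32, pp. 1463–1471, 2000.

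[2] V. Colao, G. Marino, and H.-K. Xu, "An iterative method for finding common solutions of equilibrium and fixed point problems," *Journal of Mathematical Analysis and Applications*, vol. 344, no. 1, pp. 340–352, 2008.

[3] X. L. Qin, M. J. Shang, and H. Y. Zhou, "Strong convergence of a general iterative method for variational inequality problems and fixed point problems in Hilbert spaces," *Applied Mathematics and Computation*, vol. 200, no. 1, pp. 242–253, 2008.

[4] H. Y. Li and H. Z. Li, "Strong convergence of an iterative method for equilibrium problems and variational inequality problems," *Fixed Point Theory and Applications*, vol. 2009, Article ID 362191, 21 pages, 2009.

[5] A. Cegielski, S. Reich, and R. Zalas, "Regular sequences of quasi-nonexpansive operators and their applications," *SIAM Journal on Optimization*, vol. 28, pp. 1508–1532, 2018; arXiv:1710.00534.

[6] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," preprint, arXiv:2612.42517.

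[7] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Mathematical Programming*, vol. 182, pp. 233–273, 2020.

[8] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[9] J. C. Harsanyi, "Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility," *Journal of Political Economy*, vol. 63, pp. 309–321, 1955.

[10] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Mathematical Programming*, vol. 145, pp. 451–482, 2014.

[11] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[12] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

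[13] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," in *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[14] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 1, no. 1, pp. 54–57, 2010.
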